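# Sharp Regret for MOBO-CAPS: Cardinality-Free Rates and the Cost of Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

In MOBO-CAPS, one seeks $M$ solutions of largest hypervolume for $K$ expensive objectives on a $d$-dimensional domain. Wang, Branke and Poloczek bounded the simple regret of their batched CHO-UCB algorithm and left its sequential version unanalyzed. For Matérn kernels of smoothness $\nu$, we show that the worst-case regret of the batched algorithm after $T$ rounds has exact order $T^{-\nu/d}$. The constants are independent of $M$, and no tie-breaking rule improves the rate. With $N$ single evaluations, the sequential version with the EHVI scheduler converges but is never minimax optimal for $K,M\ge2$: when $\nu\le d$, its worst-case regret has exact order $N^{-\nu/(dK)}$. A simple confirmation schedule attains the minimax rate $N^{-\nu/d}$. For that schedule, our upper and lower bounds also match in $M$, $K$, the norm bound and the objective range.

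## 1 Introduction

Multi-objective Bayesian optimization is often used to produce a short list of designs. Wang, Branke and Poloczek [1] formalized this task as Multi-objective Bayesian Optimization with Cardinality-Aware Pareto Selection (MOBO-CAPS). Their CHO-UCB method proposes the $M$ solutions whose upper confidence bounds have the largest joint hypervolume. Suppose that the objectives have RKHS norm at most $B$, the reference point is $z$, and all $M$ proposals are evaluated in every round. Their main theorem gives

$$
r_T^{\rm simple}\le \frac{2BMK(2B-\min_j z_j)^{K-1}}{T}\sum_{i=1}^K C_i(T,d,\theta_i), \tag{1}
$$

where $C_i$ bounds a sum of $T$ posterior standard deviations [2]. In $M$ and $T$, this is $\widetilde O(MT^{-\min\{1,\nu/d\}})$ for Matérn kernels and $O(M/T)$ for squared exponential (SE) kernels.

Sharper single-objective estimates [4, 5] improve the dependence on $T$, but they leave three questions open. Must the regret grow with $M$? Do $M$ evaluations per round speed up convergence? What guarantee holds for the variant used in the experiments of [1], where expected hypervolume improvement (EHVI) chooses one proposal to evaluate? The last question is explicitly deferred in [1].

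We make three contributions. First, we remove the factor $M$ from (1) and prove a matching lower bound for the batched algorithm. Second, we give the first upper and lower bounds for the EHVI scheduler. They coincide for $\nu\le d$ and show that the scheduler divides the optimal exponent by $K$. Third, we determine the minimax regret of MOBO-CAPS and attain it with a sequential form of CHO-UCB.

Section 2 discusses earlier work and Section 3 fixes the setting. Sections 4 and 5 state the upper and lower bounds, and Section 6 concludes. All proofs are in Appendix B.

## 2 Literature Review

For one noise-free objective, Bull [3] established the minimax rate $N^{-\nu/d}$, and Iwazaki [2] showed that GP-UCB attains it up to logarithms. A logarithm-free bound on posterior uncertainty along arbitrary sequences is due to [4] and is restated in [5, Lemma 1]. The determinant technique behind such bounds comes from greedy approximation [6, 7]. Our Lemma 4.1 is an estimate of this known type, and we prove it only for completeness. For parallel Thompson sampling, Takeno and Iwazaki [8] obtain noise-free upper bounds and ask whether a gain from the batch size can be proved.

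In the multi-objective setting, Golovin and Zhang [9] bound hypervolume regret against the whole Pareto front. Gutowski et al. [10] study fixed-size sets of finitely many noisy arms, relative to a $(1-1/e)$ approximation. To our knowledge, (1) is the only earlier guarantee for MOBO-CAPS, and no lower bound has been stated for it.

Several of our tools have precedents. Additive approximation has been used to control hypervolume error in Pareto active learning [11], and we claim no priority for the elementary Lemma B.2. A box under a candidate point bounds its hypervolume improvement from below in [12]. Hiding a bump in an unsampled region is the argument of [3], and a plateau that distracts an algorithm appears in [5] for Thompson sampling. Our confirmation schedule combines maximum-variance sampling [13] with explore-then-commit [14]. The main new construction is a multiscale family of "shields", which make a valuable solution look unimportant to EHVI.

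## 3 Problem Statement

We maximize $\mathbf f=(f_1,\dots,f_K)$ on a compact set $\mathcal X\subseteq[0,1]^d$, with exact observations. Vector inequalities are coordinatewise, and $\mathbf 1=(1,\dots,1)$. For finite $Y\subset\mathbb R^K$, let
$$\operatorname{dom}(Y)=\{u: z\le u\le y\text{ for some }y\in Y\},$$
and let $\mathrm{HV}(Y)$ be its volume. The target is $V^\star(\mathbf f)=\max_X\mathrm{HV}(\mathbf f(X))$, where $X$ ranges over multisets of $M$ solutions.

**Assumption 3.1 (Norm).** Each $f_i$ has norm at most $B$ in the RKHS of a known continuous kernel $k_i$ with $k_i(x,x)\le1$.

**Assumption 3.2 (Range).** For some $W>0$, we have $\mathbf f\le z+W\mathbf 1$ on $\mathcal X$.

Write $\mathcal F$ for the class of such $\mathbf f$. In the setting of (1), one may take $W=2B-\min_jz_j$. None of the algorithms needs to know $W$.

Given the evaluated set $S$, let $\mu_i(x\mid S)$ and $\sigma_i(x\mid S)$ be the posterior mean and standard deviation under a zero-mean GP prior with kernel $k_i$. Put $\bar\sigma=\max_i\sigma_i$ and $U=\mu+B\sigma$. We omit $S$ when it is the current data set. At each step or round $t$, CHO-UCB computes
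$$X_t\in\arg\max_X\mathrm{HV}(U(X)).$$
Ties may be broken by any rule that depends on past observations and internal randomness. A fixed finite initial design $S_0$, possibly empty, is allowed.

Following [1], we set $r_t=V^\star-\mathrm{HV}(\mathbf f(X_t))$ and $r_T^{\rm simple}=\min_{t\le T}r_t$. After $N$ evaluations beyond $S_0$, the algorithms return the best evaluated subset, whose regret is
$$R_N=V^\star-\max\{\mathrm{HV}(\mathbf f(X)):X\subseteq S,\ |X|\le M\}.$$
For the batched algorithm, $R_{MT}\le r_T^{\rm simple}$.

## 4 Proposed Approach

All three upper bounds depend on the kernels only through the nonincreasing sequence
$$\rho_n=\sup_{x_1,\dots,x_n\in\mathcal X}\ \min_{t\le n}\ \bar\sigma(x_t\mid\{x_1,\dots,x_{t-1}\}).$$

**Lemma 4.1 (Uncertainty along arbitrary sequences).** *If every $k_i$ is SE, or Matérn with smoothness at least $\nu>0$, then $\rho_n\le Cn^{-\nu/d}$. If every $k_i$ is SE, then $\rho_n\le C\exp(-cn^{1/d}\ln n)$. The constants depend only on $d$, $\nu$ and the set of kernels used.*

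### 4.1 Batched CHO-UCB

The factor $M$ in (1) arises from moving the points of a set one at a time. Moving them all together translates the dominated region, and only one boundary layer has to be paid for.

**Theorem 4.2 (Cardinality-free regret).** *For every $\mathbf f\in\mathcal F$ and all $M,T\ge1$, batched CHO-UCB satisfies*
$$r_T^{\rm simple}\le\min\{W^K,\ 4BKW^{K-1}\rho_T\}.$$

Since $\rho_T\le T^{-1}\sum_iC_i(T,d,\theta_i)$, this implies (1) for every $M\ge2$ and improves it by a factor of at least $M/2$. By Lemma 4.1, the rate is $T^{-\nu/d}$ for every Matérn smoothness and $\exp(-cT^{1/d}\ln T)$ for SE kernels.

### 4.2 CHO-UCB with the EHVI Scheduler

Let $P=\mathbf f(S)$ and $I(y\mid P)=\mathrm{HV}(P\cup\{y\})-\mathrm{HV}(P)$. With $Z$ a standard normal vector in $\mathbb R^K$ and $\odot$ the coordinatewise product,
$$\mathrm{EHVI}(x)=\mathbb E\,I(\mu(x)+\sigma(x)\odot Z\mid P).$$
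Algorithm 2 of [1] evaluates only a member $x_t$ of $X_t$ with the largest EHVI.

**Theorem 4.3 (Convergence of the EHVI scheduler).** *There is a constant $C$, depending only on $K$, $B$ and $W$, such that for every $\mathbf f\in\mathcal F$ and all $M,N\ge1$,*
$$R_N\le C\,(N^{-1}+\rho_{\lceil N/2\rceil})^{1/K}.$$
*For Matérn kernels this is $O(N^{-\min\{1,\nu/d\}/K})$.*

The $K$-th root has a geometric cause. A point that is $\varepsilon$ away from being dominated may add only $\varepsilon^K$ to the hypervolume of all observations. It may nevertheless add order $\varepsilon$ to the best subset of size $M$.

### 4.3 CHO-UCB with Confirmation

We propose alternating two blocks of $M$ evaluations. In an *exploration* step, we compute $X_t$ and evaluate its most uncertain member. That member's value of $\bar\sigma$ is the *score* of $X_t$. A *confirmation* block evaluates all members of the lowest-scoring set seen so far. The budget need not be known in advance. Appendix A gives the pseudocode.

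**Theorem 4.4 (Regret with confirmation).** *For every $\mathbf f\in\mathcal F$ and all $N\ge2M$,*
$$R_N\le\min\{W^K,\ 4BKW^{K-1}\rho_{\lceil N/4\rceil}\}.$$

## 5 Worst-Case Evaluation

In this section, $\mathcal X=[0,1]^d$ and all objectives share a Matérn kernel $k$ of smoothness $\nu>0$. We write $a=\nu/d$ and take the reference point
$$z=-w\mathbf 1,\qquad w=\Big(1-\frac1{2K}\Big)W.$$
Expectations are over the randomness of the algorithm.

**Theorem 5.1 (Minimax lower bound).** *There is $c>0$, depending only on $d$ and $k$, with the following property. Any algorithm that makes $N$ evaluations in total and recommends a set $\widehat X$ of at most $M$ solutions, evaluated or not, satisfies*
$$\sup_{\mathbf f\in\mathcal F}\mathbb E\big[V^\star-\mathrm{HV}(\mathbf f(\widehat X))\big]\ge c\min\{W^K,\ BKW^{K-1}(N+M)^{-a}\}.$$

Together with Theorem 4.4, this shows that for $N\ge2M$ the minimax regret is
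$$\Theta\big(\min\{W^K,\ BKW^{K-1}N^{-\nu/d}\}\big),$$
with constants independent of $N$, $M$, $K$, $B$ and $W$. Neither version of CHO-UCB in [1] attains this order uniformly.

**Theorem 5.2 (No gain from the batch).** *There is $c>0$, depending only on $d$ and $k$, with the following property. For all $K,M\ge2$, every initial design and every tie-breaking rule, batched CHO-UCB satisfies*
$$\sup_{\mathbf f\in\mathcal F}\mathbb E\,r_T^{\rm simple}\ \ge\ \sup_{\mathbf f\in\mathcal F}\mathbb E\,R_{MT}\ \ge\ c\,BKW^{K-1}T^{-a}$$
*for all $T\ge T_0(d,k,K,M,B,W,|S_0|)$.*

Theorem 4.2 is therefore sharp in every parameter for large $T$, and the batched algorithm is a factor of order $M^{a}$ away from the minimax regret.

**Theorem 5.3 (Cost of the EHVI scheduler).** *Fix $K,M\ge2$, $B$, $W$ and an initial design. There are $c>0$ and $N_0$ such that, under every tie-breaking rule, CHO-UCB with the EHVI scheduler satisfies*
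$$\sup_{\mathbf f\in\mathcal F}\mathbb E\,R_N\ge cN^{-\nu/(dK)}\qquad\text{for all }N\ge N_0.$$
*For $\nu\le d$, its worst-case regret is therefore $\Theta(N^{-\nu/(dK)})$.*

The last two proofs use objectives with $M$ plateaus. Optimism soon forces exactly one proposal onto each plateau, which gives Theorem 5.2. For Theorem 5.3, we surround the value of the first plateau with shields. These are nearby values that do not help the best size-$M$ set, but that together dominate most plausible outcomes on that plateau. The scheduler then spends only $O(N^{1/K})$ evaluations in the region where the optimum is hidden.

**Table 1.** Worst-case regret in $M$ and the number of evaluations $N$, where $a=\nu/d$.

| Algorithm | Upper bound in [1] | Upper bound here | Lower bound here |
|---|---|---|---|
| Batched | $\widetilde O\big(M(M/N)^{\min\{1,a\}}\big)$ | $O((M/N)^a)$ | $\Omega((M/N)^a)$ |
| EHVI scheduler | none | $O(N^{-\min\{1,a\}/K})$ | $\Omega(N^{-a/K})$, for fixed $M$ |
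| Confirmation | not considered | $O(N^{-a})$ | $\Omega(N^{-a})$, for all algorithms |

**Limitations.** For $\nu>d$, our two bounds on the EHVI scheduler do not match, although the lower bound still rules out minimax optimality. For SE kernels we prove upper bounds only. Like the theorem of [1], our results assume fixed kernels, a known $B$ and exact acquisition maximization. The hard instances depend on the budget, so they do not contradict good performance on benchmarks. We report no experiments.

## 6 Conclusion

For Matérn kernels and $N\ge2M$, the minimax regret of MOBO-CAPS does not depend on the cardinality $M$. How the CHO-UCB proposals are evaluated does matter. Evaluating all of them costs a factor $M^{\nu/d}$, and choosing among them by EHVI costs at least a factor $K$ in the exponent. Uncertainty sampling with periodic confirmation avoids both losses. The exact rate of the EHVI scheduler for $\nu>d$ remains open.

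## References

1. H. Wang, J. Branke, M. Poloczek. MOBO-CAPS: Multi-objective Bayesian optimization with cardinality-aware Pareto selection. arXiv:2611.19999, 2026.
2. S. Iwazaki. Gaussian process upper confidence bound achieves nearly optimal regret in noise-free Gaussian process bandits. NeurIPS, 2025.
3. A. D. Bull. Convergence rates of efficient global optimization algorithms. JMLR 12, 2011.
4. Preprint on the simple regret of fixed-prior expected improvement, arXiv:2607.29245, 2026. Cited here through [5].
5. H. Wang, Y. Zheng, S. Wang, S. H. Ng. Convergence rates of Gaussian process Thompson sampling for efficient global optimization. arXiv:2610.19925, 2026.
6. R. DeVore, G. Petrova, P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. Constructive Approximation, 2013.
7. T. Wenzel, G. Santin, B. Haasdonk. Analysis of target data-dependent greedy kernel algorithms. arXiv:2105.07411, 2021.
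8. S. Takeno, S. Iwazaki. Improved regret analysis for parallel Gaussian process bandit optimization. arXiv:2608.16492, 2026.
9. D. Golovin, Q. Zhang. Random hypervolume scalarizations for provable multi-objective black box optimization. ICML, 2020.
10. N. Gutowski, F. Chhel, A. Letard, S. Lamprier. Top-$k$ Pareto bandits: Hypervolume regret for multi-objective slate selection. arXiv:2607.26273, 2026.
11. M. Zuluaga, G. Sergent, A. Krause, M. Püschel. Active learning for multi-objective optimization. ICML, 2013.
12. T. Wedenig, P. Plantosar, R. Peharz. RaMMOBO: Random max-margin multi-objective Bayesian optimization. arXiv:2611.00312, 2026.
13. S. Iwazaki, S. Takeno. Improved regret analysis in Gaussian process bandits: Optimality for noiseless reward, RKHS norm, and non-stationary variance. ICML, 2025.
14. S. Vakili. Open problem: Regret bounds for noise-free kernel-based bandits. COLT, 2022.
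15. H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.

## A Appendix

### A.1 Algorithm Pseudocode

**Algorithm 1: CHO-UCB with confirmation**

1. Set $s_{\rm best}=\infty$.
2. Repeat the following two blocks, updating the posterior after each evaluation, until the budget is spent.
   - *Exploration, repeated $M$ times.* Compute $X\in\arg\max_{X'}\mathrm{HV}(U(X'))$ and $x\in\arg\max_{x'\in X}\bar\sigma(x')$. If $\bar\sigma(x)<s_{\rm best}$, set $(X_{\rm best},s_{\rm best})=(X,\bar\sigma(x))$. Evaluate $x$.
   - *Confirmation.* Evaluate the $M$ members of $X_{\rm best}$.
3. Return the evaluated subset of size at most $M$ with the largest hypervolume.

## B Proof

### B.1 Posterior Uncertainty

The mean $\mu_i$ is the orthogonal projection of $f_i$ onto $\operatorname{span}\{k_i(\cdot,s):s\in S\}$. The standard deviation $\sigma_i(x\mid S)$ is the distance of $k_i(\cdot,x)$ from that span. Hence $|\mu_i|\le B$ and $\sigma_i\le1$, and $\sigma_i$ cannot increase when $S$ grows. By Cauchy–Schwarz, $|f_i-\mu_i|\le\|f_i\|\sigma_i$. Consequently
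$$
f_i+(B-\|f_i\|)\sigma_i\le U_i\le f_i+2B\sigma_i,
\qquad
\mathrm{HV}(U(X_t))\ge V^\star. \tag{2}
$$
The second inequality follows from $U\ge\mathbf f$ and the choice of $X_t$.

**Lemma B.1 (Counting).** *Let $S_0\subseteq S_1\subseteq\cdots$ and $x_t\in S_t$. Fewer than $n$ indices $t$ satisfy $\bar\sigma(x_t\mid S_{t-1})>\rho_n$.*

*Proof.* Suppose that $n$ indices do. Conditioning each of these $n$ solutions only on its predecessors among them cannot decrease $\bar\sigma$. This contradicts the definition of $\rho_n$. ∎

*Proof of Lemma 4.1.* First consider one kernel $k$, with spectral density $\hat k$. Let $\phi_x(\omega)=e^{\mathrm i\omega\cdot x}\in L^2(\hat k)$, so that $k(x,x')=\langle\phi_x,\phi_{x'}\rangle$. Define
$$\Delta_m=\inf_{\dim V\le m}\ \sup_{x\in\mathcal X}\operatorname{dist}(\phi_x,V)\le1,$$
where $V$ ranges over subspaces of $L^2(\hat k)$.

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of the Gram matrix of $x_1,\dots,x_n$. The Eckart–Young theorem gives $\sum_{j>m}\lambda_j\le n\Delta_m^2$. Taking $m=\lfloor j/2\rfloor$ yields $\lambda_j\le 2n\Delta^2_{\lfloor j/2\rfloor}/j$. The Gram determinant is the product of the successive posterior variances, and $n!\ge(n/e)^n$. Therefore
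$$
\rho_n^2\le 2e\Big(\prod_{j=1}^n\Delta^2_{\lfloor j/2\rfloor}\Big)^{1/n}. \tag{3}
$$

For the Matérn kernel, $\hat k(\omega)\asymp(1+|\omega|^2)^{-\nu-d/2}$. Fix an integer $q>\nu$ and divide $[0,1]^d$ into $L^d$ equal cubes. For $x$ in a cube with center $x_c$, approximate $\phi_x$ by
$$\mathbb 1\{|\omega|\le L\}\,e^{\mathrm i\omega\cdot x_c}\sum_{l<q}\frac{(\mathrm i\omega\cdot(x-x_c))^l}{l!}.$$
These functions lie in a space of dimension at most $(qL)^d$. The squared error is at most
$$C\int_{|\omega|\le L}(|\omega|/L)^{2q}\,\hat k+\int_{|\omega|>L}\hat k\le C'L^{-2\nu}.$$
Thus $\Delta_m\le C(m+1)^{-\nu/d}$. Inserting this in (3), and using $n!\ge(n/e)^n$ again, gives $\rho_n\le Cn^{-\nu/d}$.

For the SE kernel, use $\sum_{l<q}(\mathrm i\omega\cdot x)^l/l!$. These functions lie in a space of dimension at most $q^d$. The squared error is at most $\int(\sqrt d|\omega|)^{2q}\hat k/(q!)^2\le C^q/q!$. Hence $\Delta_m\le C\exp(-cm^{1/d}\ln m)$ for $m\ge1$. The right side of (3) is at most $2e\Delta_{\lfloor n/4\rfloor}$, which gives the claim.

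For several kernels, note that $\sigma_i^2(x\mid S)=\min_\alpha\int|\phi_x-\sum_{s\in S}\alpha_s\phi_s|^2\,\hat k_i$. So $\hat k_i\le C^2\hat k$ implies $\sigma_i\le C\sigma$. Take $k$ to be a Matérn-$\nu$ kernel in the first case, and the SE kernel with the shortest lengthscale in the second. ∎

### B.2 Hypervolume under Translation

**Lemma B.2.** *If every $y\in Y$ satisfies $y\le z+D\mathbf 1$, and $D,\varepsilon\ge0$, then*
$$\mathrm{HV}(Y+\varepsilon\mathbf 1)-\mathrm{HV}(Y)\le(D+\varepsilon)^K-D^K.$$

*Proof.* Translate so that $z=0$. The part of $\operatorname{dom}(Y+\varepsilon\mathbf 1)$ inside $[\varepsilon,\infty)^K$ equals $\operatorname{dom}(Y)+\varepsilon\mathbf 1$. The remainder lies in $[0,D+\varepsilon]^K\setminus[\varepsilon,D+\varepsilon]^K$. ∎

**Lemma B.3 (Regret of one proposal).** *With $s_t=\max_{x\in X_t}\bar\sigma(x)$, we have $r_t\le\min\{W^K,4BKW^{K-1}s_t\}$.*

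*Proof.* Clearly $r_t\le V^\star\le W^K$. Put $\varepsilon=2Bs_t$. If $K\varepsilon>W$, then $W^K\le KW^{K-1}\varepsilon$ and we are done. Otherwise, (2) and Lemma B.2 give
$$r_t\le(W+\varepsilon)^K-W^K\le W^K(e^{K\varepsilon/W}-1)\le2KW^{K-1}\varepsilon. \qquad∎$$

### B.3 Upper Bounds

*Proof of Theorem 4.2.* Apply Lemma B.1 to a most uncertain member of each batch. Some round $t\le T$ has $s_t\le\rho_T$, and Lemma B.3 finishes the proof. ∎

*Proof of Theorem 4.4.* Within the budget, $n=M\lfloor N/(2M)\rfloor\ge N/4$ exploration steps are followed by a complete confirmation block. In each exploration step, the evaluated solution has $\bar\sigma=s_t$. By Lemma B.1, one of these steps has score at most $\rho_n$. The last complete confirmation block therefore evaluates a set with score at most $\rho_n\le\rho_{\lceil N/4\rceil}$. Apply Lemma B.3 to that set. ∎

For the scheduler, write $\xi(x)=\mu(x)+\sigma(x)\odot Z$ and $G=B+\|Z\|_\infty$. Then
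$$\xi(x)\le\mathbf f(x)+\bar\sigma(x)G\mathbf 1. \tag{4}$$

**Lemma B.4 (EHVI comparison).** *Let $\Phi$ be the standard normal distribution function, $\alpha_B=\Phi(-B)^K$ and $C_1=\mathbb E[KG(W+G)^{K-1}]$. Then*
$$\alpha_B\,I(U(x)\mid P)\le\mathrm{EHVI}(x)\le I(\mathbf f(x)\mid P)+C_1\bar\sigma(x).$$

*Proof.* With probability $\alpha_B$, all $Z_i\ge B$, and then $\xi(x)\ge U(x)$. This gives the first inequality. By (4) and Lemma B.2 applied to $P\cup\{\mathbf f(x)\}$,
$$I(\xi(x)\mid P)\le I(\mathbf f(x)\mid P)+(W+\bar\sigma(x)G)^K-W^K.$$
Since $\bar\sigma\le1$, the last two terms total at most $\bar\sigma(x)KG(W+G)^{K-1}$. Take expectations. ∎

*Proof of Theorem 4.3.* The realized improvements $I(\mathbf f(x_t)\mid P)$ sum to at most $W^K$, so fewer than $N/2$ of them exceed $2W^K/N$. By Lemma B.1, fewer than $N/2$ steps have $\bar\sigma(x_t)>\rho_{\lceil N/2\rceil}$. Fix a step $t\le N$ with neither property. Since $x_t$ maximizes EHVI over $X_t$, Lemma B.4 gives
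$$I(U(x)\mid P)\le\delta:=\alpha_B^{-1}\big(2W^K/N+C_1\rho_{\lceil N/2\rceil}\big)\qquad\text{for all }x\in X_t.$$

Put $\varepsilon=2\delta^{1/K}$, and let $u=U(x)$ with $x\in X_t$. If $u-\varepsilon\mathbf 1\not\ge z$, then $u-\varepsilon\mathbf 1$ dominates no volume. Otherwise, the cube $[u-\varepsilon\mathbf 1,u]$ lies in $\operatorname{dom}(\{u\})$ and has volume greater than $\delta$. It must then meet $\operatorname{dom}(P)$, so $u-\varepsilon\mathbf 1\le y$ for some $y\in P$.

Choosing one such $y$ for each $x$ gives at most $M$ observed vectors whose hypervolume is at least $\mathrm{HV}(U(X_t)-\varepsilon\mathbf 1)$. With $D=W+2B$, (2) and Lemma B.2 yield
$$R_N\le \mathrm{HV}(U(X_t))-\mathrm{HV}(U(X_t)-\varepsilon\mathbf 1)\le(D+\varepsilon)^K-D^K.$$
Finally, $\varepsilon$ is bounded in terms of $K,B,W$, so the right side is at most $C\varepsilon$. ∎

### B.4 Hidden Bumps

From now on we use the setting of Section 5. Assumption 3.2 then reads $f_i\le W/(2K)$, and Bernoulli's inequality gives $w^{K-1}\ge W^{K-1}/2$. All $\sigma_i$ coincide, and we write $\sigma$ for their common value.

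Fix a smooth function $\psi:\mathbb R^d\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]^d$ and is supported in $(-\frac12,\frac12)^d$. For a closed axis-parallel cube $Q\subseteq\mathcal X$ with center $x_Q$ and side $h$, put $\psi_Q(x)=\psi((x-x_Q)/h)$. The *core* of $Q$ is the concentric cube of side $h/2$, on which $\psi_Q=1$.

The Matérn RKHS norm on $\mathbb R^d$ is equivalent to the Sobolev norm of order $\nu+d/2$, and restriction to $\mathcal X$ does not increase it [15, Chapter 10]. Rescaling the Fourier integral therefore gives a constant $A=A(d,k)$ with
$$\|\psi_Q\|\le Ah^{-\nu}. \tag{5}$$
If $S$ misses the interior of $Q$, then $\psi_Q$ vanishes on $S$, so $1=\psi_Q(x_Q)\le\|\psi_Q\|\sigma(x_Q)$. In that case
$$\sigma(x_Q)\ge h^\nu/A. \tag{6}$$

Let $H=[\frac18,\frac14]^d$ and $c_0=(2A\,32^\nu)^{-1}$.

**Lemma B.5 (Hiding a bump).** *Let $\mathbf g$ satisfy $\|g_i\|\le B/2$ and $g_i\le W/(4K)$ for all $i$. Suppose that every run of an algorithm on $\mathbf g$ evaluates or recommends at most $n\ge1$ distinct solutions in $H$. Put $\tau=\min\{c_0Bn^{-a},W/(4K)\}$. Then there is a cube $Q\subseteq H$ such that $\mathbf f=\mathbf g+\tau\psi_Q\mathbf 1$ has the following properties:*

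- *$\mathbf f\in\mathcal F$.*
- *With probability at least $1/2$, we have $\mathbf f=\mathbf g$ at every solution that the run on $\mathbf f$ evaluates or recommends.*

*Proof.* Divide $H$ into $L^d$ equal cubes, where $L=\lceil(2n)^{1/d}\rceil\le4n^{1/d}$. Their side is at least $1/(32n^{1/d})$, so (5) gives $\|\tau\psi_Q\|\le B/2$. Thus $\mathbf f\in\mathcal F$ for each of them.

For each random seed, the run on $\mathbf g$ touches the interiors of at most half of these cubes. By averaging, some $Q$ is untouched with probability at least $1/2$. On that event, induction over the evaluations shows that the runs on $\mathbf f$ and $\mathbf g$ coincide. ∎

*Proof of Theorem 5.1.* Apply Lemma B.5 with $\mathbf g=0$ and $n=N+M$. We have $V^\star(\mathbf f)=(w+\tau)^K$, and with probability at least $1/2$ the recommendation has hypervolume at most $w^K$. The expected regret is therefore at least $\frac12Kw^{K-1}\tau\ge\frac14KW^{K-1}\tau$. Substituting $\tau$ gives the claim. ∎

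### B.5 The Plateau Instance

Let $K,M\ge2$. Put $Q_1=[0,\frac12]^d$. Its core contains the disjoint cubes $H$ and $H'=[\frac5{16},\frac38]^d$. Choose pairwise disjoint cubes $Q_2,\dots,Q_M\subset\mathcal X\setminus Q_1$, and define
$$p_m=\eta\,(M+1-m,\ \dots,\ M+1-m,\ m)\in\mathbb R^K,\qquad \mathbf g^0=\sum_{m=1}^Mp_m\psi_{Q_m}.$$
Here $\eta>0$ is small enough that $\|g^0_i\|\le B/4$ and $g_i^0\le W/(8K)$. We have $p_m\ge\eta\mathbf 1$, and
$$\text{for all }m'\ne m\text{ there is a coordinate }j\text{ with }p_{m',j}\le p_{m,j}-\eta. \tag{7}$$
Let $V_0=\mathrm{HV}(\{p_1,\dots,p_M\})$. Fix $\gamma\in(0,\eta/8)$ such that
$$\mathrm{HV}(\{p_m+2\gamma\mathbf 1:m\le M\})<V_0+(\eta/4)^K. \tag{8}$$

Call $\mathbf g$ *admissible* if it equals $\mathbf g^0$ outside $H'$ and, for all $i$, satisfies $\|g_i\|\le B/2$, $g_i\le W/(4K)$ and $|g_i-g_i^0|\le\gamma$. An admissible $\mathbf g$ takes every value $p_m$, so $V^\star(\mathbf g)\ge V_0$.

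**Lemma B.6 (One solution per plateau).** *Let $\mathbf g$ be admissible. Suppose that $y^m\le\mathbf g(x^m)+\gamma\mathbf 1$ for $m=1,\dots,M$, and that $\mathrm{HV}(\{y^1,\dots,y^M\})\ge V_0$. After relabeling,*
$$x^m\in Q_m\qquad\text{and}\qquad p_m-\tfrac\eta4\mathbf 1\le y^m\le p_m+2\gamma\mathbf 1\qquad\text{for every }m.$$

*Proof.* A vector attached to a solution in $Q_m$ is at most $p_m+2\gamma\mathbf 1$. A vector attached to a solution outside all the cubes is at most $\gamma\mathbf 1$. So the dominated region is contained in the one measured in (8).

Fix $m$. If none of the vectors were at least $p_m-\frac\eta4\mathbf 1$, the dominated region would miss the cube $[p_m-\frac\eta4\mathbf 1,p_m]$. By (8), its volume would then be below $V_0$. Hence one of the vectors is at least $p_m-\frac\eta4\mathbf 1$. By (7), $p_m\ge\eta\mathbf 1$ and $\gamma<\eta/8$, its solution must lie in $Q_m$. The $M$ cubes are disjoint, so this accounts for all $M$ solutions. ∎

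Call a step or round *calm* if $\sigma\le s_0:=\gamma/(2B)$ on all of $X_t$. In a calm step on an admissible objective, (2) allows us to apply Lemma B.6 with $y^m=U(x^m)$. We label $X_t=\{x^1,\dots,x^M\}$ accordingly.

**Lemma B.7 (Exchange).** *In a calm step, there are no $m$, $x^\circ\in\mathcal X$ and $0\le\beta<\beta'$ with $U(x^m)\le p_m+\beta\mathbf 1$ and $U(x^\circ)\ge p_m+\beta'\mathbf 1$.*

*Proof.* Replacing $x^m$ by $x^\circ$ would lose no dominated volume. It would also cover the cube $(p_m+\beta\mathbf 1,p_m+\beta'\mathbf 1]$. This cube is not dominated by $U(x^m)$. By (7) and Lemma B.6, it is not dominated by any other $U(x^{m'})$ either. This contradicts the optimality of $X_t$. ∎

Define $F(y)=\mathrm{HV}(\{y,p_2,\dots,p_M\})$. If $\|y-p_1\|_\infty<\eta$, then $y_j>p_{m,j}$ for $j<K$ and $y_K<p_{m,K}$, for every $m\ge2$. On this neighborhood,
$$
F(y)=\mathrm{HV}(\{p_2,\dots,p_M\})+(y_K+w)\Big[\prod_{j<K}(y_j+w)-\prod_{j<K}(p_{2,j}+w)\Big]. \tag{9}
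$$
All partial derivatives of $F$ are positive there, and $\partial_jF\ge w^{K-1}$ for $j<K$.

**Lemma B.8 (Few visits force regret).** *Let $\mathbf g$ be admissible with $V^\star(\mathbf g)=V_0$. Suppose that every run on $\mathbf g$ evaluates at most $n$ distinct solutions in $H$, and that $\tau=c_0Bn^{-a}<\min\{\eta,W/(4K)\}$. Then on some $\mathbf f\in\mathcal F$, the best evaluated subset has expected regret at least $\frac18c_0BKW^{K-1}n^{-a}$.*

*Proof.* Take $\mathbf f$ from Lemma B.5. It takes the values $p_1+\tau\mathbf 1,p_2,\dots,p_M$. By (9),
$$V^\star(\mathbf f)\ge V_0+(K-1)w^{K-1}\tau\ge V_0+\tfrac14KW^{K-1}\tau.$$
With probability at least $1/2$, all observations are values of $\mathbf g$. Every evaluated subset of size at most $M$ then has hypervolume at most $V_0$. ∎

*Proof of Theorem 5.2.* Take $\mathbf g=\mathbf g^0$. Each of its values is at most some $p_m$, so $V^\star(\mathbf g)=V_0$. Choose $n_*$ with $\rho_{n_*}\le s_0$. By Lemma B.1, fewer than $n_*$ rounds are not calm. By Lemma B.6, a calm round evaluates exactly one solution in $Q_1\supset H$. So for large $T$, at most $|S_0|+Mn_*+T\le2T$ solutions in $H$ are evaluated. Lemma B.8 with $n=2T$ gives the theorem, with $c=2^{-a}c_0/8$. ∎

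### B.6 Lower Bound for the EHVI Scheduler

*Proof of Theorem 5.3.* Constants may depend on all the fixed parameters, but not on $N$. Throughout, $N$ is sufficiently large.

**The shields.** Let $e_j$ be the $j$-th unit vector. Since $\nabla F(p_1)$ has positive entries, we can fix $\kappa\ge2$ such that the vectors $v_j=\mathbf 1-\kappa e_j$ satisfy $\nabla F(p_1)\cdot v_j<0$ for all $j$. There is then $\lambda_0>0$ with
$$F(p_1+\lambda v_j)\le V_0\qquad\text{for all }j\text{ and }0\le\lambda\le\lambda_0. \tag{10}$$
Put $\theta=c_\star N^{-a/K}$, where $c_\star>0$ is chosen in Step 4. Put $J=\lceil\log_2\ln N\rceil$, so that $\ln N\le2^J\le2\ln N$.

Choose pairwise disjoint cubes $E_{j,l}\subset H'$, for $1\le j\le K$ and $0\le l\le J$, each of side $h=1/(32K(J+1))$. Define
$$\mathbf g=\mathbf g^0+\sum_{j=1}^K\sum_{l=0}^J2^l\theta\,v_j\,\psi_{E_{j,l}}.$$
On the core of $E_{j,l}$, this function equals the *shield* $p_1+2^l\theta v_j$. By (5), each coordinate of the added term has norm at most $K(J+1)\kappa2^J\theta Ah^{-\nu}$, which tends to zero. Its supremum also tends to zero, so $\mathbf g$ is admissible.

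Moreover, $V^\star(\mathbf g)=V_0$. Indeed, by Lemma B.6, a multiset with hypervolume at least $V_0$ has one member in each $Q_m$. On $Q_m$ with $m\ge2$, we have $\mathbf g\le p_m$. On $Q_1$, either $\mathbf g\le p_1$, or $\mathbf g=p_1+\lambda v_j$ with $0\le\lambda\le2^J\theta\le\lambda_0$. By (10), the hypervolume is at most $V_0$.

**Claim.** *Consider a step $t\le N$ of a run on $\mathbf g$, and suppose that $H$ already contains an evaluated solution. Then the scheduler does not select an $x\in H$ with $\sigma(x)\le\theta$.*

Suppose that it selects such an $x$. Since $\mathbf g(x)=p_1\in P$, Lemma B.4 gives $\mathrm{EHVI}(x)\le C_1\theta$.

*Step 1: the step is calm.* Suppose that some $x'\in X_t$ has $\sigma(x')>s_0$. On the event that all $Z_i\ge(B+W+1)/s_0$, we have $\xi(x')\ge(W+1)\mathbf 1$. All observations are at most $W\mathbf 1$, so $I(\xi(x')\mid P)\ge1$ on this event. Thus $\mathrm{EHVI}(x')$ is bounded below by a positive constant, which exceeds $C_1\theta$. This contradicts the choice of $x$. Hence $X_t=\{x^1,\dots,x^M\}$ as in Lemma B.6, and $x=x^1$.

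*Step 2: the second plateau has large EHVI.* At most $|S_0|+N\le2N$ solutions have been evaluated. So the core of $Q_2$ contains a cube of side at least $cN^{-1/d}$ whose interior has no evaluated solution. Let $x^\circ$ be its center. By (2), (6) and $\|g_i\|\le B/2$,
$$U(x^\circ)\ge p_2+2\beta\mathbf 1,\qquad\beta=c'N^{-a}.$$
By Lemma B.7, the vector $u=U(x^2)$ satisfies $u_j>p_{2,j}+\beta$ for some $j$. By Lemma B.6, also $u\ge p_2-\frac\eta4\mathbf 1$. Hence $\operatorname{dom}(\{u\})$ contains the box
$$\Big\{y:\ p_{2,j}<y_j\le p_{2,j}+\beta,\quad p_{2,i}-\tfrac\eta2\le y_i\le p_{2,i}-\tfrac\eta4\ \text{ for }i\ne j\Big\}.$$

No value of $\mathbf g$ dominates any point of this box. Values taken on $Q_2$, or outside all the cubes, are at most $p_2$. Values taken on another $Q_m$ have, by (7), a coordinate $i$ that is at most $p_{2,i}-\eta+\gamma<p_{2,i}-\eta/2$. Lemma B.4 now gives
$$\mathrm{EHVI}(x^2)\ge\alpha_B\,\beta\,(\eta/4)^{K-1}=c_1N^{-a}, \tag{11}$$
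where $c_1>0$ does not depend on $c_\star$.

*Step 3: every shield has been observed.* Suppose that the core of some $E_{j,l}$ contains no evaluated solution. At its center $x^\circ$, (2) and (6) give
$$U(x^\circ)\ge p_1+\Big(\frac{B}{2A}(h/2)^\nu-\kappa2^J\theta\Big)\mathbf 1\ge p_1+3B\theta\mathbf 1.$$
The last inequality holds because $1/h=O(\ln\ln N)$, while $2^J\theta$ decays polynomially. However, $U(x^1)\le p_1+2B\theta\mathbf 1$. This contradicts Lemma B.7, so $P$ contains every shield.

*Step 4: the shields make the EHVI of $x$ small.* By (4), $\xi(x)\le p_1+\theta G\mathbf 1$.

If $G\le2^J$, let $l\ge0$ be the least integer with $2^l\ge G$, and put $\lambda=2^l\theta\le2(1+G)\theta$. Consider a point $y\le p_1+\lambda\mathbf 1$. If $y_j\le p_{1,j}+(1-\kappa)\lambda$ for some $j$, then $y$ is dominated by the observed shield $p_1+\lambda v_j$. The remaining points form a cube of side $\kappa\lambda$, so
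$$I(\xi(x)\mid P)\le\big(2\kappa(1+G)\theta\big)^K.$$

If $G>2^J\ge\ln N$, we use $I(\xi(x)\mid P)\le(W+G)^K$, which holds since $\theta\le1$. By Cauchy–Schwarz and the Gaussian tail bound, $\mathbb E[(W+G)^K\mathbb 1\{G>\ln N\}]=o(N^{-a})$.

Combining the two cases,
$$\mathrm{EHVI}(x)\le C_2c_\star^KN^{-a}+o(N^{-a}),\qquad C_2=(2\kappa)^K\,\mathbb E(1+G)^K.$$
Choose $c_\star$ so that $C_2c_\star^K\le c_1/2$. Then (11) gives $\mathrm{EHVI}(x)<\mathrm{EHVI}(x^2)$, which contradicts the choice of $x$. This proves the claim.

**Conclusion.** By the claim, every solution selected in $H$, except possibly the first, has $\sigma>\theta$ when it is selected. By Lemmas B.1 and 4.1, there are at most $C\theta^{-1/a}$ such steps. Including the initial design, every run on $\mathbf g$ therefore evaluates at most $n=\lceil C'N^{1/K}\rceil$ solutions in $H$. Lemma B.8 now provides $\mathbf f\in\mathcal F$ with
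$$\mathbb E\,R_N\ge c''n^{-a}\ge cN^{-\nu/(dK)}.$$
For $\nu\le d$, Theorem 4.3 gives the matching upper bound. ∎
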